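# Structural Learning of Neural Networks Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaNet learns the architecture and the weights of a network by coordinate descent on a convex objective whose coordinates are norm-bounded subnetworks. Such a method does not need the best coordinate: one with a constant fraction of the best edge suffices. For $\ell_1$-bounded ReLU networks with a given maximal depth and free widths, we prove that even estimating the best edge is PSPACE-hard within every constant factor, under randomized reductions. We also prove, with no complexity assumption, that on some samples of size $m$ every subnetwork with a constant fraction of the best edge has $2^{m^{\Omega(1)}}$ units. Both results also hold for interpolation with minimum path norm. The proofs combine an error-tolerant encoding of interactive proofs with a composition theorem showing that lower bounds on the path norm multiply.

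## 1. Introduction

The architecture of a neural network is usually chosen by trial and error. Cortes et al. (2017) proposed to learn it together with the weights. Their algorithm, AdaNet, treats a network as an ensemble of subnetworks, penalizes it through a generalization bound, and minimizes the resulting convex objective by adding one subnetwork at a time.

The convergence of this method rests on a weak learner, which must return a subnetwork whose correlation with the current residual, its *edge*, is a fixed fraction $\delta$ of the best possible. This looks like a mild requirement. Exact optimality is not needed and $\delta$ can be small. One may hope that a polynomial-size subnetwork always meets it, so that choosing the structure is no harder than fitting the weights.

We show that both hopes fail for every $\delta>0$. All $\delta$-optimal subnetworks may be exponentially large. Moreover, estimating the best edge within a factor $1/\delta$ is PSPACE-hard, whereas for a given architecture the same gap problem is in NP. On our hard samples the edges are far above the sampling error, so the obstacle is not overfitting.

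There are two main steps. First, we construct samples on which beating a certain threshold requires encoding a winning strategy in an interactive proof, and a true winning strategy beats it by a fixed factor $1+c$. Second, we prove a composition theorem that multiplies such gaps.

Sections 2 and 3 define the networks and the learning problem. Section 4 states the lower bounds, and Section 5 applies them to algorithms that grow a network. Earlier work is discussed in Appendix A. Appendix B contains the proofs, and Appendix C gives a matching polynomial-space algorithm.

## 2. Network architecture

Let $\sigma(t)=\max(t,0)$. A *network* on $\mathbb R^d$ is a finite acyclic graph in which each hidden unit applies $\sigma$ to an affine function of the inputs and of earlier units. The output is an affine function of the inputs and the units. The *depth* is the largest number of hidden units on a path.

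The *norm* $\|f\|$ of a network is its path norm: the sum, over all paths from an input to the output, of the product of the absolute weights. Biases are not charged. We write $\|f\|_i$ for the part of this sum that comes from input $i$. We use three families.

- $\mathcal N(l,n)$ contains the networks of depth at most $l$ with at most $n$ hidden units. Either parameter may be infinite.
- $\mathcal H_l$ contains the networks of depth at most $l$ and norm at most one.
- $\mathcal H_l^*\subset\mathcal H_l$ contains those that are layered and have no biases.

After rescaling the units, $\mathcal H_l^*$ consists of the layered networks in which every unit, including the output, has incoming weights of $\ell_1$ norm at most one (Neyshabur et al., 2015). These are the subnetworks of AdaNet with $p=1$, unit norm bounds, and widths left to the learner. For $p>1$, free widths make the class unbounded, since units can be duplicated.

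The good networks that we construct lie in $\mathcal H_l^*$, and our impossibility statements apply to all of $\mathcal H_l$. The results therefore hold with or without biases and skip connections.

## 3. Learning problem

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be a sample in $[0,1]^d\times\{-1,+1\}$. With the logistic loss $\Phi(t)=\log(1+e^t)$, the AdaNet objective is

$$F(\mathbf w)=\frac1m\sum_{i=1}^m\Phi\Big(1-y_i\sum_jw_jh_j(x_i)\Big)+\sum_j\Gamma_j|w_j|,\qquad h_j\in\mathcal H_l^*.\tag{1}$$

Here $\Gamma_j=\lambda r_j+\beta$, where $r_j$ is the Rademacher complexity of the subnetworks with the depth of $h_j$. In the first round, the rate at which $h$ decreases the loss is proportional to its edge

$$e(h)=\frac1m\sum_{i=1}^my_ih(x_i).$$

We call $h$ *$\delta$-optimal* if $e(h)\ge\delta\sup_{h'\in\mathcal H_l^*}e(h')$. Conditions of this kind underlie the convergence theory of boosting (Rätsch et al., 2001).

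The statistical side of the problem is well controlled. Golowich et al. (2018) proved that, on any $m$ points of $[-1,1]^d$,

$$\widehat{\mathfrak R}_S(\mathcal H_l^*)=O\Big(\sqrt{(l+1+\log d)/m}\Big).\tag{2}$$

## 4. Lower bounds

Throughout, $\psi$ is a quantified Boolean formula of length $|\psi|$. Deciding its truth is PSPACE-complete.

**Theorem 1 (Hardness of approximation).** *Fix $C>1$. A randomized polynomial-time algorithm maps $\psi$ to a sample $S$, a depth $l$ and a threshold $\theta>0$, with $l,d,1/\theta\le m^{1/10}$, such that the following hold with probability at least $2/3$.*

*(a) If $\psi$ is true, some $h\in\mathcal H_l^*$ has $e(h)\ge C\theta$.*

*(b) If $\psi$ is false, every $h\in\mathcal H_l$ has $e(h)\le\theta$.*

*(c) In either case, every $h\in\mathcal H_l$ with at most $2^{|\psi|}$ units has $e(h)\le\theta$.*

Taking $C=2/\delta$ and a sequence of true formulas gives an unconditional statement.

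**Corollary 1 (Exponential size).** *For every $\delta\in(0,1]$ there are $a>0$ and arbitrarily large samples, with depths $l\le m$, on which every $\delta$-optimal subnetwork has more than $2^{m^a}$ units.*

The construction also gives the following variants.

**Theorem 2.** *There are absolute constants $c,a>0$ with these properties.*

*(i) For $C=1+c$, the algorithm of Theorem 1 can be made deterministic, with (b) and (c) valid for networks of every depth.*

*(ii) If the algorithm may run in time $\exp((\log|\psi|)^{O(1)})$, one can take $C=(\log m)^a$.*

*(iii) For every constant $C$, it is PSPACE-hard under randomized reductions to approximate within a factor $C$ the least norm of a network of depth at most $l$ that takes given values at $m$ given points. On some inputs, every interpolant of depth at most $l$ whose norm is within that factor of the minimum has $2^{m^{\Omega(1)}}$ units.*

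We work with weighted samples. A *test* $\mu$ is a finite list of rational points $p$, with rational weights $\mu_p$ summing to zero and rational targets $\tau_p$. Write

$$\mu(f)=\sum_p\mu_pf(p),\qquad \mu(\tau)=\sum_p\mu_p\tau_p.$$

- The test is *sound* for a family if $\mu(f)\le\|f\|$ for all $f$ in the family.
- A *witness of gain $\gamma$* is a network $g$ without biases such that $g(p)=\tau_p$ for all $p$ and $\mu(\tau)\ge\gamma\|g\|>0$.
- The test is *balanced* if $\sum_p\mu_pp=0$.
- It is *normalized* if $\mu(\tau)=1$ and $\sum_p|\mu_p||p_i|\le2$ for every coordinate $i$.
- It has *magnitude* at most $Z$ if $Z$ bounds its dimension, its length, the absolute values of its entries, and a common denominator of those entries.

**Lemma 1 (A constant gap).** *There are a rational $c\in(0,1)$ and a polynomial-time algorithm mapping $\psi$ to a normalized test $\mu^0$ of polynomial magnitude and a polynomially bounded integer $l_0$, as follows. The test is always sound for $\mathcal N(\infty,2^{|\psi|})$. If $\psi$ is false, it is sound for all networks. If $\psi$ is true, it has a witness of gain $1+c$ and depth $l_0$.*

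The test rewards networks that behave like trees with nonnegative weights. The weights below a node describe a partial transcript of an interactive proof, and descending the tree reveals the transcript. A network with a constant fraction of spare norm can corrupt a constant fraction of the rounds. We therefore use a protocol in which a false statement is accepted only if nearly all the coins are predictable.

**Lemma 2 (Composition).** *For every rational $\alpha\in(0,1)$ there is a constant $C_\alpha\ge2$ with the following property. Let $\mu$ be a balanced test and $\mu^0$ a normalized test. Let the integer $Z\ge C_\alpha$ bound $l$ and both magnitudes. In randomized time $Z^{C_\alpha}$ one can construct a balanced test $\mu'$ of magnitude at most $Z^{C_\alpha}$, with $\mu'(\tau')=\mu(\tau)$, such that:*

*(a) Witnesses of gains $\gamma$ for $\mu$ and $\gamma_0$ for $\mu^0$ yield a witness for $\mu'$ of gain*

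$$\frac{\gamma\gamma_0}{1+\alpha+\alpha\gamma_0},$$

*whose depth is at most the sum of their depths.*

*(b) With probability at least $1-1/Z$, for every $n\le\infty$, if $\mu$ and $\mu^0$ are sound for $\mathcal N(l,n)$, then so is $\mu'$.*

Each input of the outer witness is replaced by a slack variable plus many copies of the inner witness. We run the outer test at a very small scale around a random point where all these sums vanish. Only units near their kinks can help with that test. To remain near their kinks as the point varies, they must pay for the inner function in a typical copy.

## 5. Algorithms that grow a network

Theorem 1 applies directly to the objective (1).

**Corollary 2.** *Let $C\ge4$, take an instance satisfying (a)–(c) of Theorem 1, and suppose that $\theta\le\Gamma_j\le C\theta/2$ for all $j$. If $\psi$ is false, the zero network minimizes $F$. If $\psi$ is true, then*

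$$\inf F\le F(0)-(C\theta)^2/10,$$

*but every ensemble with $F<F(0)$ contains a subnetwork with more than $2^{|\psi|}$ units.*

By (2), $r_j=o(\theta)$ on these samples. The condition on $\Gamma_j$ thus holds for $\beta=\theta$, any fixed $\lambda$, and large $m$.

A stopping rule that certifies optimality must therefore solve a PSPACE-hard problem, even if it may misjudge the penalty by a constant factor. Also, no number of rounds lets an algorithm improve on the zero network using polynomial-size subnetworks, counting the units they reuse. This remains true if every candidate is trained to global optimality.

The corollary does not cover penalties that grow exponentially with depth, such as the upper bound on $r_j$ that Cortes et al. substitute in their experiments.

## 6. Conclusion

Convexity and a small Rademacher complexity do not make structural learning tractable, even approximately. Its weak learning problem is PSPACE-hard within every constant factor, and all approximate solutions can be exponentially large.

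These are worst-case results with very small exponents. They do not exclude small networks of polynomially larger norm. For factors beyond $1+c$, our proof uses randomness and the depth limit $l$, and we leave open whether either can be removed.

## A. Related work

Training a given architecture is NP-hard (Blum & Rivest, 1992), and exact training can be $\exists\mathbb R$-complete (Abrahamsen et al., 2021; Bertschinger et al., 2023). Lee (2026) proves NP-hardness of minimizing the number of units in two hidden layers.

The convex view of networks of free width goes back to Bengio et al. (2005). Bach (2017) studied it for one hidden layer, including the NP-hardness of adding a unit. The closest inapproximability result is due to Wang & Pilanci (2023): regularized training with one hidden layer is NP-hard within a factor $\sqrt{84/83}$. We treat deep $\ell_1$-bounded networks and obtain PSPACE-hardness, every constant factor, and an unconditional size bound.

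Ergen & Pilanci (2023) give convex formulations for parallel networks with an $\ell_2$ path regularizer. Nakhleh & Nowak (2026) prove a representer theorem for the norm used here, bounding the widths of a solution at each depth. Theorem 2(iii) shows that no such bound can be polynomial jointly in $m$ and $l$, even if a constant factor is lost in the norm. The variation estimate in our Lemma 6 is a form of their univariate depth saturation theorem.

Probabilistically checkable interactive proofs were introduced by Condon et al. (1997). Combining encoded messages with a proof of proximity also appears in Drucker (2011) and Arnon et al. (2022). Bishop & Dodis (2016) study a different kind of robustness, against a corrupted channel. Lemma 3 uses the standard device of combining polynomial claims along a curve, together with the halving algorithm (Littlestone, 1988).

Lemma 2 is an analogue, with a sum inserted between the two functions, of the composition conjecture for Boolean formulas of Karchmer et al. (1995). The idea of restricting and then simplifying comes from shrinkage arguments (Håstad, 1998).

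## B. Proofs

Notation introduced inside a proof is local to it.

### B.1. Tree form

Unfold a network into a tree. Its root is the output, and it has one further node for each path of nonzero weights from a hidden unit to the output. Multiply the pre-activation of that unit by the product of the weights on the path. This gives

$$h_v(x)=b_v+\ell_v\cdot x+\sum_{v'\text{ child of }v}\phi_{v'}(h_{v'}(x)),\qquad f=h_{\rm root},$$

where $\phi_v$ is $\max(\cdot,0)$ or $\min(\cdot,0)$ according to the sign of the product. We have $\|f\|_i=\sum_v|\ell_{v,i}|$.

Let $T_v$ be the subtree at $v$ and $M_v=\sum_{v'\in T_v}\|\ell_{v'}\|_1$. Since the activations are 1-Lipschitz,

$$|h_v(x)-h_v(x')|\le\sum_{v'\in T_v}|\ell_{v'}\cdot(x-x')|.\tag{3}$$

If the depth is at most $l$, each node lies in at most $l$ subtrees of non-root nodes. In particular, $\sum_{v\ne\rm root}M_v\le l\|f\|$.

### B.2. From formulas to predictable coins

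Consider a list of clauses, disjoint nonempty blocks of variables $B_1,\dots,B_N$, and distinct further variables $c_1,\dots,c_N$. Fix $\kappa>0$. An assignment $s$ is *good* if it violates at most a fraction $\kappa$ of the clauses.

Given maps $P_t:\{0,1\}^{B_t}\to\{0,1\}$, say that $s$ is *predicted in round $t$* if $P_t(w)=s(c_t)$ for every $w$ within relative Hamming distance $\kappa$ of $s|_{B_t}$. A set of assignments is *predictable* if one choice of maps predicts each of its members in at least $0.9N$ rounds. The maps need not be efficiently computable.

**Lemma 3.** *For an absolute rational $\kappa\in(0,1)$, one can construct from $\psi$ in polynomial time such a system, with at most four literals per clause and $N\ge20(|\psi|+2)$, as follows.*

*(a) If $\psi$ is true, there is a random satisfying assignment in which every variable is uniform, and $c_t$ is uniform conditionally on $B_1,c_1,\dots,c_{t-1},B_t$.*

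*(b) Every set of at most $2^{N/20}$ good assignments is predictable. If $\psi$ is false, the set of all good assignments is predictable.*

*Proof.* We use three standard tools.

1. **Arithmetization** (Shamir, 1992; Shen, 1992). There are polynomially bounded $q\ge|\psi|$ and $\Delta\ge1$ and, over any finite field, polynomials $F_0,\dots,F_q$ of total degree at most $\Delta$ with these properties. The polynomial $F_0$ is the constant truth value of $\psi$. The polynomial $F_q$ can be evaluated efficiently. The value $F_i(x)$ is efficiently computable from $x$ and the values of $F_{i+1}$ at two points efficiently computable from $x$.

2. **Codes.** There is a polynomial-time binary code $E$ whose codewords and their complements are pairwise at relative distance at least an absolute $\delta_0>0$. Take any code of constant relative distance and double its length by appending zeros.

3. **Proofs of proximity** (Ben-Sasson et al., 2006; Dinur & Reingold, 2006). For every $\epsilon>0$ there are $\kappa_0>0$ and a polynomial-time map from circuits to 3-CNF formulas on the inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every assignment violating at most a fraction $\kappa_0$ of the clauses has its input part within relative distance $\epsilon$ of an accepted input.

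*The protocol.* Put $T=40q$, $k=40\lceil\log_2(2T\Delta)\rceil$ and $N=Tk$, and use the field of $2^k$ elements. The verifier keeps a list $\mathcal L_i$ of claimed values of each $F_i$. Initially the only claim is $F_0(0)=1$. Claims are never removed, and each list will have at most $T$ of them.

There are $T$ phases. In each phase, for every $i<q$ with $\mathcal L_i$ nonempty, the verifier interpolates a curve $\gamma_i$ of degree less than $2T$ through the points at which $F_{i+1}$ is needed to check $\mathcal L_i$. The prover sends a polynomial $Q_i$ of degree at most $2T\Delta$, claimed to equal $F_{i+1}\circ\gamma_i$. The verifier checks all of $\mathcal L_i$ against $Q_i$. It then tosses $k$ coins, obtaining a field element $r$, and adds each claim $F_{i+1}(\gamma_i(r))=Q_i(r)$ to $\mathcal L_{i+1}$. After the last phase it checks $\mathcal L_q$ directly. If $\psi$ is true, the honest prover is always accepted.

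*Guessing the coins.* If a string belongs to a known set $X$, its bits can be guessed in order with at most $\log_2|X|$ errors: follow the majority among the members still consistent. Hence, for any set of at most $2^{N/20}$ transcripts, one rule guesses each coin from the preceding transcript with at most $N/20$ errors on every member.

If $\psi$ is false, the same holds for the set of all accepting transcripts. At the start of a phase, let $i$ be the largest index such that $\mathcal L_i$ contains a false claim. Acceptance implies $i<q$ and $Q_i\ne F_{i+1}\circ\gamma_i$. These two polynomials agree on a set $X$ of at most $2T\Delta\le2^{k/40}$ points, determined before the coins are tossed. If $r\notin X$, the index $i$ increases, so this happens in fewer than $q$ phases. The majority rule for $X$ therefore makes at most $Tk/40+qk=N/20$ errors in total.

*The clauses.* Let $w_t$ be the transcript before the $t$-th coin $r_t$, padded to a common length. Let $n'$ be the length of $E(w_t)$. Represent a transcript by the word

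$$\big(E(w_1),\,r_1^{n'},\ \dots,\ E(w_N),\,r_N^{n'}\big).$$

Apply tool 3, with $\epsilon=\delta_0/160$, to a circuit recognizing the words of accepting transcripts. Let $B_t$ be the positions of $E(w_t)$. Identify the $n'$ copies of $r_t$ with one variable $c_t$.

Finally, introduce a mask variable $\rho$, and apply the clauses to the other variables XORed with $\rho$. Each clause becomes two clauses with at most four literals. Choose a rational $\kappa\le\min(\kappa_0/2,\delta_0/5)$.

For (a), use the honest prover, uniform coins and an independent uniform mask.

For (b), associate with each good assignment an accepting transcript whose word is $\epsilon$-close to its unmasked input part. In all but a fraction $8\epsilon/\delta_0=1/20$ of the rounds, the unmasked coin is correct and the unmasked block is within $\delta_0/4$ of $E(w_t)$. In such a round, every word within $\kappa$ of $s|_{B_t}$ determines both $w_t$ and $\rho$, by decoding to the nearest codeword or complement. Let $P_t$ decode, apply the guessing rule, and XOR with $\rho$. At most $N/20+N/20$ rounds fail. ∎

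### B.3. Monotone trees

A *monotone tree* $g$ is a tree form with no biases, all $\ell_v\ge0$, and all activations equal to $\sigma$. Its *directions* are the vectors $\sum_{v'\in T_v}\ell_{v'}$, counted up to positive scaling.

A set of non-root nodes is *closed* if it contains all descendants of its members. Such a set is the disjoint union of the subtrees of its *top nodes*. Unions and intersections of closed sets are closed. For a vector $a$ and a set $X$ of nodes, put

$$a(X)=\sum_{v\in X}a\cdot\ell_v,\qquad G(a)=\max_{U\text{ closed}}a(U)\ge0.$$

Induction on the tree gives $g(x)=\max_{U\text{ closed}}\sum_{v\notin U}\ell_v\cdot x$. Hence, with $e_i$ the standard basis vectors,

$$G(a)=g(-a)+\sum_ia_i\,g(e_i).\tag{4}$$

We use a coordinate set $I$ with the following basis vectors: a unit $u$, vectors $z_j^0,z_j^1$ for each variable $j$ of Lemma 3, and tokens $\chi_1,\dots,\chi_N$. A token signals that its coin has not yet been tossed. For $\chi\in\{u,\chi_1,\dots,\chi_N\}$, define

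$$\begin{aligned}D(j,\chi)={}&g(u)-\sum_{b=0,1}G(z_j^b-z_j^{1-b}+\chi-u)\\&+G(z_j^0+z_j^1-u)+G(u-z_j^0-z_j^1)+2G(\chi-u).\end{aligned}$$

We call the vectors $z_j^b-z_j^{1-b}+\chi-u$ *commitment vectors*. View a clause $\mathsf C$ as a set of pairs $(j,b)$, satisfied when $s(j)=b$ for one of them. Put

$$\begin{aligned}
\mathrm{Pen}_{\mathsf C}&=G\Big(u-\sum_{(j,b)\in\mathsf C}z_j^b\Big)+\sum_{(j,b)\in\mathsf C}D(j,u),\\
\mathrm{Pen}_t&=\sum_{b=0,1}G(2z_{c_t}^b+\chi_t-2u)+D(c_t,u)+\operatorname*{avg}_{j\in B_t}D(j,\chi_t),\\
\Lambda(g)&=\frac{\kappa}{100}\,g(u)-\operatorname*{avg}_{\mathsf C}\mathrm{Pen}_{\mathsf C}-\operatorname*{avg}_t\mathrm{Pen}_t.
\end{aligned}$$

The *ideal values* are $g(u)=g(\chi_t)=1$ and $g(z_j^b)=1/2$, with $G=1/2$ on the commitment vectors occurring in $\Lambda$ and $G=0$ on its other arguments. They make every penalty zero, so that $\Lambda=\kappa/100$.

**Lemma 4.** *If $\psi$ is true, a monotone tree of depth $N+1$ attains the ideal values. A monotone tree $g$ has $\Lambda(g)\le0$ whenever $\psi$ is false or $g$ has at most $2^{N/20}$ directions.*

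*Proof.* For the first claim, take the distribution in Lemma 3(a). The nodes at level $t\le N$ are the possible values of $(B_1,c_1,\dots,B_t)$. The leaves, at level $N+1$, are the possible full assignments. A node at level $t\le N$ puts its probability as a weight on $\chi_t$. A leaf $s$ puts its probability on $u$ and on every $z_j^{s(j)}$.

Thus $\chi_t(T_v)=u(T_v)$ at levels at most $t$, and $\chi_t(T_v)=0$ at later levels. At levels at most $t$ we also have $z_{c_t}^b(T_v)=u(T_v)/2$. It follows that every argument of $G$ other than a commitment vector is nonpositive on every subtree. A commitment vector is at most $z_j^b$ on every subtree, so its $G$-value is at most $1/2$. Equality is attained by the subtrees of the nodes with $s(j)=b$, taken at level $t$ when $\chi=\chi_t$ and at the leaves when $\chi=u$.

We now prove the second claim in four steps.

*Step 1: one variable.* Fix $(j,\chi)$ and drop the index $j$. Let $U^b$ be a closed set attaining $G$ on the commitment vector for $b$, and let $U=U^0\cup U^1$. Call a node $v$ *early* if $\chi(T_v)\ge0.9\,u(T_v)$. Split $U^b=E^b\sqcup L^b$ into the subtrees of its early top nodes and those of its other top nodes. We have

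$$\begin{aligned}\sum_bz^b(U^b)&\le u(U)+G(z^0+z^1-u),\\(u-\chi)(U^b)&\ge0.1\,u(L^b)-G(\chi-u).\end{aligned}$$

Substituting into the definition of $D=D(j,\chi)$ gives

$$D\ge u(U^{\mathsf c})+0.1\sum_bu(L^b)+\sum_bz^{1-b}(U^b)+G(u-z^0-z^1).\tag{5}$$

All penalties are therefore nonnegative, which settles the case $g(u)=0$. Otherwise scale so that $g(u)=1$. Then $u(\cdot)$ is a probability measure on the nodes. By (5), every closed $X\subset U^b$ satisfies

$$z^{1-b}(X)\le D,\qquad u(X)\le z^b(X)+D.\tag{6}$$

Give each node $v$ an assignment $s_v$, with $s_v(j)=1$ exactly when $z_j^1(T_v)>z_j^0(T_v)$. It depends only on the direction of $v$. Let $W^b$ be the union of the $T_v$ with $v\in U^b$ and $s_v(j)\ne b$. Summing over its top nodes gives $z^b(W^b)\le z^{1-b}(W^b)$, so $u(W^b)\le2D$ by (6).

Call the nodes in $U^{\mathsf c}\cup L^0\cup L^1\cup W^0\cup W^1$ *exceptional* for $(j,\chi)$. Their probability is at most $14D$. Any other node $\omega$ lies in $E^b\setminus U^{1-b}$ for $b=s_\omega(j)$.

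*Step 2: one clause.* Draw $\omega$ from $u(\cdot)$. Suppose that $s_\omega$ violates $\mathsf C$ and that $\omega$ is not exceptional for any $(j,u)$ with $j$ occurring in $\mathsf C$. Then $\omega$ belongs to the closed set $X=\bigcap_{(j,b)\in\mathsf C}U_j^{1-b}$. By (6), $z_j^b(X)\le D(j,u)$ for each $(j,b)\in\mathsf C$, and hence $u(X)\le\mathrm{Pen}_{\mathsf C}$.

So $\mathsf C$ is violated with probability at most $15\,\mathrm{Pen}_{\mathsf C}$. By Markov's inequality,

$$\Pr[s_\omega\text{ is not good}]\le\frac{15}{\kappa}\operatorname*{avg}_{\mathsf C}\mathrm{Pen}_{\mathsf C}.\tag{7}$$

*Step 3: one round.* Under either hypothesis, Lemma 3(b) gives maps $P_t$ showing that the set of good assignments $s_v$ is predictable. Fix $t$. Use the sets of Step 1 for the pairs $(j,\chi_t)$ with $j\in B_t$, and for $(c_t,u)$.

Let $Y$ be the closed set of nodes that belong to $E_j^0\cup E_j^1$ for at least a fraction $1-\kappa/2$ of the $j\in B_t$. A top node $v$ of $Y$ belongs to some $E_j^b$ that does not contain its parent. It is thus a top node of $E_j^b$, and so is early.

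For such a node $v$, define $w(v)\in\{0,1\}^{B_t}$ by $w(v)_j=1$ exactly when $v\in E_j^1$. Let $Y^b$ be the union of the subtrees of the top nodes with $P_t(w(v))=b$. Since these nodes are early,

$$z_{c_t}^b(Y^b)\le0.55\,u(Y^b)+\tfrac12G(2z_{c_t}^b+\chi_t-2u).$$

Together with (6), this gives

$$\sum_bu(Y^b\cap U_{c_t}^b)\le0.55+\tfrac12\sum_bG(2z_{c_t}^b+\chi_t-2u)+2D(c_t,u).$$

Suppose that $\omega$ is not exceptional for $(c_t,u)$, and is exceptional for at most a fraction $\kappa/2$ of the pairs $(j,\chi_t)$. This fails with probability at most $14D(c_t,u)+(28/\kappa)\operatorname{avg}_jD(j,\chi_t)$.

Such an $\omega$ lies in the subtree of a top node $v$ of $Y$. Moreover, $w(v)_j=s_\omega(j)$ whenever $v\in E_j^0\cup E_j^1$ and $\omega$ is not exceptional for $(j,\chi_t)$. So $w(v)$ is within distance $\kappa$ of $s_\omega|_{B_t}$. If $s_\omega$ is predicted in round $t$, it follows that $\omega\in Y^b\cap U_{c_t}^b$ for $b=s_\omega(c_t)$. Consequently,

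$$\Pr[s_\omega\text{ is predicted in round }t]\le0.55+\frac{28}{\kappa}\mathrm{Pen}_t.\tag{8}$$

*Step 4: averaging.* Every good $s_\omega$ is predicted in at least a fraction $0.9$ of the rounds. By (7) and (8),

$$0.35\le\frac{28}{\kappa}\Big(\operatorname*{avg}_{\mathsf C}\mathrm{Pen}_{\mathsf C}+\operatorname*{avg}_t\mathrm{Pen}_t\Big).$$

The total penalty is at least $\kappa/80$, and $\Lambda(g)\le0$. ∎

### B.4. General networks and the proof of Lemma 1

**Lemma 5.** *Let $f$ be a network with $n$ units and let $\eta\in(0,1)$. Put $\bar f=f-f(0)$ and $\Delta_i=\|f\|_i-\bar f(e_i)\ge0$. There is a monotone tree $g$ with at most $2n+1$ directions such that, for every $x$ with $\|x\|_1\le1$ and support $J$,*

$$\frac{\bar f(\eta x)}{\eta}\le g(x)+\sum_{i\in J}\Delta_i,\qquad \bar f(x)\ge g(x)-\sum_{i\in J}\Delta_i-\eta\|f\|.$$

*Proof.* In the tree form, subtract from every pre-activation and every activation its value at $x=0$. The biases disappear, and each activation becomes one of

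$$\max(t,-b),\qquad\max(t-b,0),\qquad\min(t,b),\qquad\min(t+b,0),\qquad b\ge0.$$

Keeping these activations, set all negative entries of the $\ell_v$ to zero. Call the result $f^+$, and let $\pi_i^-$ be the total absolute weight removed from coordinate $i$. The activations are nondecreasing and 1-Lipschitz, so

$$|\bar f(x)-f^+(x)|\le\sum_i\pi_i^-|x_i|,\qquad\bar f(e_i)\le f^+(e_i).\tag{9}$$

From now on, $h_v$, $M_v$ and $\pi_v=\sum_{v'\in T_v}\ell_{v'}$ refer to $f^+$. Obtain $g$, with pre-activations $g_v$, by the following replacements.

| Case | Activation $\phi_v$ | Replacement $\tilde\phi_v$ |
|---|---|---|
| 1 | $\max(t,-b)$ with $b\ge\eta M_v$ | $t$ |
| 2 | $\max(t,-b)$ with $b<\eta M_v$ | $\sigma(t)$ |
| 3 | $\max(t-b,0)$ | $\sigma(t)$ |
| 4 | $\min(t,b)$ | $t$ |
| 5 | $\min(t+b,0)$ | $0$ |

When two cases apply, use the first. Merge identity nodes into their parents, and delete the subtrees of zero nodes. The result is a monotone tree. The operations on a subtree commute with positive scaling. Each unit of $f$ therefore contributes at most two directions, one for each sign, and the root contributes one.

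Since $|h_v(\eta x)|\le\eta M_v$, the activation in case 1 acts as the identity at $\eta x$. In the other cases $\phi_v\le\tilde\phi_v$. Induction gives $f^+(\eta x)\le\eta g(x)$.

For the other inequality, assume $x\ne0$ and set

$$\begin{aligned}E_v&=\eta M_v+\sum_{i\in J}\big(\pi_{v,i}-h_v(e_i)\big),\\E_v'&=\eta M_v+\sum_{i\in J}\big(\pi_{v,i}-\phi_v(h_v(e_i))\big).\end{aligned}$$

All summands are nonnegative, $E_v\le E_v'$, and $E_v$ is at least the sum of $E'_{v'}$ over the children of $v$. Also $|h_v(x)|$ and $|g_v(x)|$ are at most $\max_{i\in J}\pi_{v,i}$. We show that $g_v(x)\le h_v(x)+E_v$ implies

$$\tilde\phi_v(g_v(x))\le\phi_v(h_v(x))+E_v'.$$

1. In case 1, use $t\le\phi_v(t)$.
2. In case 2, use $t\le\phi_v(t)$ and $E_v\ge b$.
3. In case 3, if $h_v(e_i)\ge b$ for some $i\in J$, then $E_v'\ge E_v+b$, and we use $\sigma\le\phi_v+b$. Otherwise $E_v'\ge\sum_{i\in J}\pi_{v,i}\ge\sigma(g_v(x))$, and we use $\phi_v\ge0$.
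4. In case 4, we also have $g_v(x)\le\max_{i\in J}\pi_{v,i}\le b+E_v'$.
5. In case 5, $E_v'\ge\sum_{i\in J}\pi_{v,i}\ge|\phi_v(h_v(x))|$.

By induction, $g(x)\le f^+(x)+E_{\rm root}$. By (9), $\Delta_i\ge\pi_i^-+\pi_{{\rm root},i}-f^+(e_i)$. Both claims now follow from the first part of (9). ∎

*Proof of Lemma 1.* By (4) and homogeneity, we can write $\Lambda(g)=\sum_pc_pg(p)$. Each point has $\|p\|_1\le1$ and at most five nonzero coordinates. The sum $\sum_p|c_p|$ is at most an absolute integer constant $C_1$.

Let $w_i$ be the least power of two, with negative exponents allowed, such that

$$w_i\ge\frac1{|I|}+\sum_{p:\,p_i\ne0}|c_p|.$$

Then $\sum_iw_i\le C_2:=2+10C_1$. Put $c=\kappa/(300C_2)$ and $\eta=c/(C_1|I|)$, and define

$$\mu(f)=\sum_iw_i\bar f(e_i)+\sum_{c_p>0}c_p\frac{\bar f(\eta p)}{\eta}+\sum_{c_p<0}c_p\bar f(p).$$

By Lemma 5, the terms $-w_i\Delta_i$ in the first sum absorb all the errors $\Delta_i$ in the other two. Thus

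$$\mu(f)\le\sum_iw_i\|f\|_i+\Lambda(g)+\eta C_1\|f\|\le(1+c)\sum_iw_i\|f\|_i+\Lambda(g).$$

Lemma 4 gives $\Lambda(g)\le0$ if $\psi$ is false or $f$ has at most $2^{|\psi|}$ units.

Define the targets from the ideal values, using (4) and homogeneity. This does not require knowing whether $\psi$ is true. We get $\mu(\tau)=W+\kappa/100$, where $W=\sum_iw_i\tau_{e_i}\le C_2$. If $\psi$ is true, the tree $g^*$ of Lemma 4 attains the targets and has $\sum_iw_i\|g^*\|_i=W$. Note that $\mu(\tau)\ge(1+3c)W$.

Divide coordinate $i$ of every point by $w_i$, which turns $\sum_iw_i\|f\|_i$ into the ordinary norm. Divide the weights by $1+c$, and scale the targets so that $\mu(\tau)=1$. The resulting test is sound as claimed. If $\psi$ is true, it has a witness of gain $(1+3c)/(1+c)\ge1+c$ and depth $l_0=N+1$.

Before rescaling, the sum of $|\mu_p||p_i|$ over the test was at most $2w_i$, so the new test is normalized. Its magnitude is polynomial because the blocks $B_t$ have equal length and the $w_i$ are powers of two. ∎

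### B.5. Composition

**Lemma 6.** *If $h$ is a network in one variable with norm at most $M$, then for every $\delta\ge0$,*

$$\int_0^1|h'(t)|\,1_{|h(t)|\le\delta}\,dt\le\sqrt{2\delta M}.$$

*Proof.* List the slopes of $h$ on $\mathbb R$ from left to right, with a zero added at each end. Let $V(h)$ be the total variation of this sequence. It is a seminorm, equal to twice the absolute slope on affine functions.

Applying $\sigma$ replaces by zero the slopes on each maximal interval where $h<0$. On a bounded such interval the slopes have both signs. On an unbounded one they are adjacent to an added zero. In both cases the variation does not increase. Hence $V(h)\le2M$ by induction.

Let $\bar h$ be $h$ clipped to $[-\delta,\delta]$. Integration by parts gives

$$\int_0^1(h')^21_{|h|\le\delta}=\int_0^1\bar h'h'\le\delta V(h).$$

The claim follows by the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 2.* We write $z$ for the points of $\mu$, and $p$ for those of $\mu^0$, with targets $\tau_p^0$. Set

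$$A=\lceil4/\alpha\rceil,\qquad H_1=Z^5,\qquad H_{j+1}=H_j^6,\qquad K=H_{A+1},\qquad\epsilon=K^{-4}.$$

*Step 1: construction.* For each coordinate $i$ of $\mu$, introduce a block consisting of a scalar $y_i$ and $K$ copies $x^{i,1},\dots,x^{i,K}$ of the input of $\mu^0$.

Independently for every $(i,k)$, draw $p_{i,k}$ uniformly from the list of $\mu^0$ and $t_{i,k}$ uniformly from $[0,1]$. Define a random base point $\xi$ by

$$x^{i,k}=t_{i,k}\,p_{i,k},\qquad y_i=-\sum_kt_{i,k}\,\tau^0_{p_{i,k}}.$$

Let $\xi+\epsilon z$ denote the point obtained by adding $\epsilon z_i$ to each $y_i$. Give it the target $\epsilon\tau_z$, and put

$$\bar\mu(f)=\epsilon^{-1}\,\mathbb E_\xi\sum_z\mu_zf(\xi+\epsilon z).$$

Let $\|f\|_x$ and $\|f\|_y$ be the parts of the norm coming from the two kinds of inputs. Define

$$\bar M=\|f\|_y+\|f\|_x/K,\qquad\|f\|'=\|f\|_x/K+\alpha\bar M.$$

At the end we divide the $y$-coordinates by $\alpha$ and the $x$-coordinates by $(1+\alpha)/K$. This makes $\|f\|'$ the ordinary norm.

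If $g$ and $g_0$ are witnesses, substitute $y_i+\sum_kg_0(x^{i,k})$ for input $i$ of $g$. By homogeneity, the resulting network attains every target. Its norm $\|\cdot\|'$ is at most $\|g\|(\alpha+(1+\alpha)/\gamma_0)$. This proves (a) for any finite choice of base points in place of the expectation. Any such choice also gives a balanced test with $\mu'(\tau')=\mu(\tau)$.

For (b), suppose that both tests are sound for $\mathcal N(l,n)$. We first show that every $f\in\mathcal N(l,n)$ satisfies

$$\bar\mu(f)\le\|f\|_x/K+\big(2/A+O(1/Z)\big)\bar M,\tag{10}$$

with an absolute implied constant.

*Step 2: restriction.* Use the tree form of $f$. A non-root node is *critical* at $\xi$ if $|h_v(\xi)|\le\epsilon ZM_v$. By (3), every other activation acts either as the identity or as zero at all the points $\xi+\epsilon z$. Call these nodes *open* and *shut*, respectively.

Delete the subtrees of the shut nodes, and join each remaining open node to its parent. This partitions the remaining nodes into groups, each headed by the root or by a critical node. Define

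$$\Pi_i=\sum_{\text{groups }X\text{ other than the root's}}\Big|\sum_{v\in X}\ell_{v,y_i}\Big|.$$

The status of a node depends only on the unit that it copies. The same simplification can therefore be made in the original graph, where merging parallel edges can only reduce the norm. So, on the points of $\mu$, the function $z\mapsto f(\xi+\epsilon z)$ is an affine function plus a member of $\mathcal N(l,n)$ of norm at most $\epsilon\sum_i\Pi_i$. Since $\mu$ is balanced and sound,

$$\bar\mu(f)\le\sum_i\mathbb E\,\Pi_i.\tag{11}$$

Fix a block $i$ and drop its index. Write $\ell_v^0$ for the weight on $y$, and $\ell_v^k$ for the weight vector on copy $k$. Define measures on the nodes by

$$\nu_k(v)=\|\ell_v^k\|_1\quad(0\le k\le K),\qquad\bar\nu=\nu_0+\frac1K\sum_{k=1}^K\nu_k.$$

We write $|\nu|$ for total mass. The masses $|\bar\nu|$ of all the blocks sum to $\bar M$.

On each group $X$ other than the root's, let $q_v$ be the sign of $\sum_{v'\in X}\ell_{v'}^0$. Put $q_v=0$ on the root's group and on deleted nodes. Then $\Pi=\sum_vq_v\ell_v^0$.

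*Step 3: separating one copy.* Call a non-root node $v$ *$(j,k)$-heavy* if $\nu_k(T_v)>H_j\bar\nu(T_v)$. Let $\mathcal T_{j,k}$ consist of the nodes whose path from the root, including the node itself, has no $(j,k)$-heavy node. These sets contain the root, increase with $j$, and do not depend on $\xi$.

Independently of $\xi$, choose $j$ uniformly in $\{1,\dots,A\}$. Put $H=H_j$ and $J=H^4$. Choose a uniform subset $Q\subset\{1,\dots,K\}$ of size $J$, and then a uniform $k\in Q$. The index $k$ is uniform in $\{1,\dots,K\}$ and independent of $(j,\xi)$.

Put $\mathcal T=\mathcal T_{j,k}$ and $\mathcal T'=\mathcal T_{j+1,k}$. Let $\partial\mathcal T'$ be the set of nodes outside $\mathcal T'$ whose parent is inside. These nodes are $(j+1,k)$-heavy and have disjoint subtrees. Write $a^\uparrow$ for the parent of $a$, and $\hat v$ for the last node of $\mathcal T$ on the path from the root to $v$. Define

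$$\tilde q_v=q_{\hat v}\,1_{v\text{ is not deleted}}.$$

This vanishes at the root and at shut nodes. At every open node it equals its value at the parent.

Let a prime denote differentiation in $t_k$, with $y$ moving as in the definition of $\xi$, and put $o_v=\phi_v(h_v)$. Almost surely,

$$h_v'=\ell_v^k\cdot p_k-\tau_{p_k}^0\ell_v^0+\sum_{a\text{ child of }v}o_a'.$$

Multiply by $\tilde q_v$ and sum over $v\in\mathcal T'$. The differences $\tilde q_vh_v'-\tilde q_{v^\uparrow}o_v'$ vanish at open and shut nodes, so

$$\Big|\sum_{v\in\mathcal T'}\tilde q_v\big(\ell_v^k\cdot p_k-\tau_{p_k}^0\ell_v^0\big)+\sum_{a\in\partial\mathcal T'}\tilde q_{a^\uparrow}o_a'\Big|\le2\sum_{v\text{ critical}}|h_v'|.\tag{12}$$

Let $\rho(p)$ be $\mu_p^0$ times the length of the list of $\mu^0$, so that $|\rho|\le Z^2$. For every network $b$ on one copy and every vector $\ell$,

$$\begin{gathered}\mathbb E\Big[\rho(p)\frac d{dt}b(tp)\Big]=\mu^0(b),\qquad\mathbb E[\rho(p)\tau_p^0]=1,\\ \mathbb E|\rho(p)\,\ell\cdot p|\le2\|\ell\|_1.\end{gathered}\tag{13}$$

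*Step 4: four errors.* We multiply (12) by $|\rho(p_k)|$, bound its right side, and make three replacements on its left side. Each error is bounded in expected absolute value, including the factor $\rho(p_k)$.

(E1) As a function of $t_k$, $h_v$ has norm at most $ZM_v$. By Lemma 6, the right side contributes at most

$$2Z^2\sum_{v\ne\rm root}\sqrt{2\epsilon}\,ZM_v\le3Z^4\sqrt\epsilon\,\|f\|\le3Z^4\bar M/K.$$

Summed over the at most $Z$ blocks, this is $O(\bar M/Z)$.

(E2) Replace $\sum_{v\in\mathcal T'}\tilde q_v\ell_v^0$ by $\Pi$. The coefficients agree on $\mathcal T$. Its complement is a disjoint union of subtrees of $(j,k)$-heavy nodes, and so has $\nu_0$-mass at most $|\nu_k|/H$. Given $(j,k)$, the error is at most $2Z^3|\nu_k|/H$.

(E3) For $a\in\partial\mathcal T'$, define $b_a(x)$ as the value of $o_a$ at the following point: set $t_{k'}=0$ in $\xi$ for every $k'\in Q$, then put $x$ in copy $k$ without changing $y$. Thus $b_a\in\mathcal N(l,n)$ and $\|b_a\|\le\nu_k(T_a)$. Replace $o_a'$ by $b_a'=\frac d{dt_k}b_a(t_kp_k)$.

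The difference $o_a(\xi)-b_a(t_kp_k)$ is bounded in absolute value by

$$\delta_a=Z\Big(J\nu_0(T_a)+\sum_{k'\in Q\setminus\{k\}}\nu_{k'}(T_a)\Big).$$

Given $(j,k)$, the mean of $\delta_a$ is at most $ZJ\bar\nu(T_a)\le Z\nu_k(T_a)/H^2$, since $a$ is $(j+1,k)$-heavy. As a function of $t_k$, the same difference has norm at most $3Z\nu_k(T_a)$. Lemma 6 and Jensen's inequality bound the total error by $3Z^3|\nu_k|/H$.

(E4) Replace the remaining coefficients $\tilde q_v$ by $q_{\hat v}$. They differ only when the first shut node on the path from the root to $v$ lies in $\mathcal T'\setminus\mathcal T$. By (3), the error is at most $|\rho(p_k)|$ times

$$\sum_v|\ell_v^k\cdot p_k|\ 1\big[\text{the first shut node on the path to }v\text{ lies in }\mathcal T_{j+1,k}\setminus\mathcal T_{j,k}\big].$$

For fixed $(v,k,\xi)$, the indicator is nonzero for at most one $j$. By (13), the expected error given $k$ is at most $2|\nu_k|/A$.

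Now collect the terms with coefficient $q_v$. For $v\in\mathcal T$, put

$$X_{v,k}=\rho(p_k)\Bigg(\sum_{\substack{w\in\mathcal T'\\ \hat w=v}}\ell_w^k\cdot p_k+\sum_{\substack{a\in\partial\mathcal T'\\ \hat a=v}}b_a'\Bigg),$$

and put $X_{v,k}=0$ for $v\notin\mathcal T$. We have shown that

$$\mathbb E\big[\rho(p_k)\tau_{p_k}^0\,\Pi\big]\le\mathbb E\sum_vq_vX_{v,k}+\Big(\frac2A+O\Big(\frac1Z\Big)\Big)|\bar\nu|+\frac{3Z^4\bar M}K.\tag{14}$$

*Step 5: averaging over copies.* Condition on $j$, on $Q$, and on all pairs $(p,t)$ except those of our block with index in $Q$. Neither $\Pi$ nor $q_v$ depends on the choice of $k$, so we average over $k\in Q$ first.

For each $v$, the variables $X_{v,k}$, $k\in Q$, are now independent, because each depends only on $(p_k,t_k)$. By (13) and the soundness of $\mu^0$, applied to each linear term and each $b_a$,

$$\sum_v|\mathbb EX_{v,k}|\le|\nu_k|.$$

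A non-root node in $\mathcal T_{j,k}$ is not $(j,k)$-heavy, so $|X_{v,k}|\le Z^3H\bar\nu(T_v)$. Since $|q_v|\le1$ and $q_{\rm root}=0$, a variance bound gives

$$\begin{aligned}\mathbb E\sum_vq_v\operatorname*{avg}_{k\in Q}X_{v,k}&\le\operatorname*{avg}_{k\in Q}|\nu_k|+\frac{Z^3H}{\sqrt J}\sum_{v\ne\rm root}\bar\nu(T_v)\\&\le\operatorname*{avg}_{k\in Q}|\nu_k|+\frac{Z^4}H|\bar\nu|.\end{aligned}$$

Similarly, the average of $\rho(p_k)\tau_{p_k}^0$ over $Q$ has mean one and standard deviation at most $Z^3/\sqrt J$. Since $0\le\Pi\le|\nu_0|$, the left side of (14) is at least $\mathbb E\Pi-|\nu_0|/Z$. Removing the conditioning,

$$\mathbb E\,\Pi\le\frac1K\sum_{k=1}^K|\nu_k|+\Big(\frac2A+O\Big(\frac1Z\Big)\Big)|\bar\nu|+\frac{3Z^4\bar M}K.$$

Summing over the blocks and using (11) proves (10).

*Step 6: a finite test.* Round each $t_{i,k}$ down to a multiple of $K^{-10}$ before forming $\xi$. By (3), this changes $\bar\mu(f)$ by $O(\bar M/Z)$. Replace the expectation by an average over $K^{30}$ independent base points, and call the result $\mu'$.

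All points lie in the cube of radius $B=2KZ$. To apply (2), write $f-f(0)$ with the centered activations $\phi_v(t+b)-\phi_v(b)$, where $b=h_v(0)$. Clipping $b$ to $[-BM_v,BM_v]$ changes nothing on the cube. Supplying these constants from an extra input equal to $B$ gives a network without biases and with norm at most $(1+2l)\|f\|$. Splitting the inputs into positive and negative parts at most doubles the norm. The network can then be made layered, since nonnegative values pass through $\sigma$ unchanged.

Apply symmetrization and (2) separately for each $z$. Using $\|f\|\le K\bar M$,

$$\mathbb E\sup_{\substack{f\in\mathcal N(l,\infty)\\ \bar M\le1}}|\mu'(f)-\bar\mu(f)|=O\bigg(\epsilon^{-1}Z^2\cdot ZKB\sqrt{\frac{Z+\log K}{K^{30}}}\bigg)=O(Z^{-2}).$$

By Markov's inequality, the supremum is $O(1/Z)$ with probability at least $1-1/Z$. This event does not depend on $n$. Since $2/A\le\alpha/2$, inequality (10) then gives $\mu'(f)\le\|f\|'$ once $Z$ is large enough in terms of $\alpha$. The magnitude of $\mu'$ and the construction time are $K^{O(1)}$, which is at most $Z^{C_\alpha}$ for a suitable $C_\alpha$. ∎

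### B.6. The main results

*Proof of Theorem 1.* Start with the test on $\mathbb R$ that has points $(1,-1,0)$, weights $(\frac12,\frac12,-1)$ and targets $(1,0,0)$. It is balanced, it is sound for all networks by (3), and $\sigma$ is a witness of gain $1/2$.

Take $\mu^0$, $l_0$ and $c$ from Lemma 1, and put $\alpha=c/10$. Choose $R$ with $(1+c/2)^R\ge2C$, and let $l=1+Rl_0$. Apply Lemma 2 successively $R$ times, always with $\mu^0$ as the normalized test. Use a polynomially bounded $Z\ge6$ in the first application, and replace $Z$ by $\lceil Z^{C_\alpha}\rceil$ after each one. The total failure probability is at most $1/3$.

If $\psi$ is true, each application multiplies the gain by at least

$$\frac{1+c}{1+2\alpha+\alpha c}\ge1+\frac c2.$$

The final test $\mu$ then has a witness $g$ of gain $C$ and depth at most $l$. Outside the failure event, $\mu$ is sound for $\mathcal N(l,2^{|\psi|})$, and also for $\mathcal N(l,\infty)$ if $\psi$ is false.

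Let $Z$ now bound the magnitude of $\mu$, and let $D\le Z$ be a common denominator of its weights. Map each point to

$$\Psi(p)=\Big(\frac12+\frac{p_i}{2Z},\ \frac12-\frac{p_i}{2Z}\Big)_i\in[0,1]^d.$$

Include $D|\mu_p|$ copies of $\Psi(p)$ with label $\operatorname{sign}\mu_p$. Put $\theta=1/(2Z\sum_p|\mu_p|)$, so that $e(h)=2Z\theta\,\mu(h\circ\Psi)$.

The network $h\circ\Psi$ has the same units and depth as $h$, and norm at most $\|h\|/(2Z)$. This proves (b) and (c).

Conversely, $p_i$ is $Z$ times the difference of two coordinates of $\Psi(p)$. Thus $g=h\circ\Psi$ for a network $h$ without biases and with norm at most $2Z\|g\|$. Its inputs are nonnegative, so its skip connections can be routed through extra units at no cost in norm. Rescaling $h$ proves (a).

Finally, repeating the whole sample polynomially many times ensures $l,d,1/\theta\le m^{1/10}$ and changes no edge. ∎

*Proof of Theorem 2.* For (i), convert $\mu^0$ itself into a sample as above, with $l=l_0$.

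For (ii), take $R=\lceil\log\log|\psi|\rceil$, after padding short formulas. The running time and $m$ are $\exp((\log|\psi|)^{O(1)})$. The gain is $(\log|\psi|)^{\Omega(1)}$, which is at least $(\log m)^a$ for an absolute $a>0$.

For (iii), run the construction with $2C$ in place of $C$, and prescribe the value $\tau_p$ at $\Psi(p)$. Here $\mu(\tau)=1/2$. If $\psi$ is true, there is a layered interpolant of norm at most $Z/(2C)$. Every interpolant to which soundness applies has norm at least $2Z\mu(\tau)=Z$. This covers all interpolants of depth at most $l$ when $\psi$ is false, and those with at most $2^{|\psi|}$ units when it is true. ∎

*Proof of Corollary 2.* We have $0.73<\Phi'(1)<1$ and $0\le\Phi''\le1/4$. By convexity,

$$F(\mathbf w)\ge F(0)+\sum_j|w_j|\big(\Gamma_j-\Phi'(1)|e(h_j)|\big).$$

So $F(\mathbf w)\ge F(0)$ if every subnetwork used has $|e(h_j)|\le\theta$. The claims about the zero network and about size follow from Theorem 1(b) and (c).

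If $\psi$ is true, take $h$ from Theorem 1(a), and note that $|h|\le1$ on the sample. Giving it weight $w\ge0$ changes the objective by at most $-0.23\,C\theta w+w^2/8$. At $w=0.92\,C\theta$, this is less than $-(C\theta)^2/10$. ∎

## C. A polynomial-space algorithm

**Theorem 3.** *Given a rational sample, and $l$ and $b$ in unary, the best edge in $\mathcal H_l^*$ can be computed to within $2^{-b}$ in polynomial space.*

*Proof.* We iterate the max–min identity that Wang & Pilanci (2023) use for one hidden layer. Let $\mathcal K_k\subset[-1,1]^m$ be the set of value vectors on the sample of layered networks with $k$ hidden layers, no biases and norm at most one. These sets are compact, convex and symmetric, and $\mathcal K_{k+1}=\operatorname{conv}(\pm\sigma(\mathcal K_k))$.

Put $V_k(v)=\max_{h\in\mathcal K_k}v\cdot h$, so that $V_0(v)=\|\sum_iv_ix_i\|_\infty$. Let $v_+$ and $v_-$ be the positive and negative parts of $v$. Then

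$$v\cdot\sigma(h)=\max_{0\le a\le v_+}\ \min_{0\le a'\le v_-}(a-a')\cdot h.$$

The minimax theorem gives

$$V_{k+1}(v)=\max_\pm\ \max_{0\le a\le v_\pm}\ \min_{0\le a'\le v_\mp}V_k(a-a').$$

Each $V_k$ is 1-Lipschitz for the $\ell_1$ norm. Start from $v=(y_i/m)_i$, and restrict $a$ and $a'$ to a grid of step $\zeta=2^{-b}/(2m(l+1))$. This adds an error of at most $2m\zeta$ per level. Evaluating the recursion depth first, for every $k\le l$, uses polynomial space. ∎
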